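\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathrm{F}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\title{The matrix-vector complexity of least squares systems\\ with an incomplete generalized inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
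The AZ algorithm solves an ill-conditioned system $Ax=b$ with the help of a second matrix $Z$ for which $A-AZ^*A$ has low rank $r$. It multiplies about $r$ vectors by $Z^*$. We determine what happens when only $s$ products with $Z$ or $Z^*$ are allowed. Let $\|A\|\le1$ and $\|Z\|\le\kappa$, with $r,\kappa\ge2$, and let the rank bound hold exactly or up to an error $\eps^4$. Then the worst-case number of products with $A$ or $A^*$ needed for accuracy $\eps$ is of the order
\[
 r+\max\{r+1-s,0\}\,\kappa\log(1/\eps),
\]
provided that $1/\eps$ exceeds a fixed power of $r\kappa$ and the dimensions exceed a fixed power of $r\kappa\log(1/\eps)$. The model is exact real arithmetic, and the lower bound covers all adaptive randomized algorithms. The upper bound is attained by using a partial AZ sketch to deflate LSQR. In this regime, exactly $r+1$ products with $Z^*$ are needed to make the cost independent of the accuracy, and each omitted product costs as much as a complete iterative solve with condition number $\kappa$.
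\end{abstract}

\noindent{\small\textbf{AMS subject classifications.} Primary: 65F20, Secondary: 65F10, 68Q17, 68W20}

\section{Introduction}\label{s:intro}

The question studied here comes from the AZ algorithm of Copp\'e, Huybrechs, Matthysen and Webb \cite{az}. That algorithm treats a least squares system $Ax=b$ of any condition number, given a matrix $Z$ such that $A-AZ^*A$ has small numerical rank $r$. It first solves
\[
 (A-AZ^*A)x_1=(I-AZ^*)b
\]
from a random sketch with slightly more than $r$ columns, and then returns $x=x_1+Z^*(b-Ax_1)$. The method grew out of fast solvers for Fourier extension \cite{lyon,mh}, and it has been applied to spline extension \cite{splines} and to enriched approximation spaces \cite{enriched}.

For Fourier extension, $Z$ is a multiple of $A$. In general, however, $Z^*$ is a solver for a related problem, and it may be far more expensive to apply than $A$. It is therefore natural to ask how often it has to be applied. There are two reasons to hope for savings. Only one right-hand side is given, whereas the sketch recovers the whole range of $A-AZ^*A$. Also, if some products with $Z^*$ are replaced by inner iterations with $A$, then those iterations might share most of their work.

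In this paper we show that neither saving is possible in the worst case. Normalize so that $\|A\|\le1$ and $\|Z\|\le\kappa$, with $r,\kappa\ge2$. For high accuracy $\eps$ and large dimensions, and with the rank measured at tolerance $\eps^4$, a solver that applies $Z$ or $Z^*$ at most $s\le r$ times needs
\[
 \Theta\big(r+(r+1-s)\,\kappa\log(1/\eps)\big)
\]
products with $A$ or $A^*$. At $s=r+1$ the number drops to at most $2r+1$, and further products with $Z$ cannot bring it below $r-1$. Theorem~\ref{thm:main} gives the precise assumptions.

Lower bounds for solvers that access a single matrix have a long history. The deterministic theory goes back to Nemirovski and Yudin \cite{ny}. For randomized solvers, Braverman, Hazan, Simchowitz and Woodworth \cite{bhsw} proved a bound that is nearly linear in the dimension. The closest result to ours is due to Derezi\'nski, Epperly and Meyer \cite{dem}, who showed that $\Omega(\kappa\log(1/\eps))$ products are needed at condition number $\kappa$; see also \cite{shamir}. They also obtained the additive bound $\Omega(r+\kappa\log(1/\eps))$ in the presence of $r$ large outlying singular values. A bound in which $r$ enters as a factor was proved by Simchowitz, El Alaoui and Recht \cite{ser} for computing an $r$-dimensional eigenspace. Trade-offs between two kinds of queries have been studied for gradients and Hessians \cite{wu}. We know of no published lower bound for linear systems in which the solver can also apply a partial inverse.

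Our proof uses the principle of \cite{bhsw} that the unexplored part of a suitable random matrix is again a random matrix of the same kind. As in \cite{ser}, progress is measured by a determinant. Two further ingredients are needed. One is a family of random matrices that is preserved by products with the \emph{inverse} as well. The other is a way of hiding a Gaussian Schur complement, so that each product with it has to be paid for by a full solve.

We state the theorem in \S\ref{s:budget}, where we also give the algorithm that attains the upper bound. The facts about random matrices are collected in \S\ref{s:random} and are used in \S\ref{s:lower} to prove the lower bound. We discuss the scope of the result in \S\ref{s:conclusion}.

\section{The AZ algorithm with a budget}\label{s:budget}

All matrices are real, a star denotes the transpose, and $\|\cdot\|$ is the 2-norm. A Gaussian matrix has independent standard normal entries. We write $T=\log(1/\eps)$ and $t_+=\max\{t,0\}$. A pair $A,Z\in\R^{M\times N}$ is called \emph{admissible} if
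\begin{equation}\label{eq:class}
 \|A\|\le1,\qquad \|Z\|\le\kappa,\qquad A-AZ^*A=L+E,\qquad \rank L\le r,\qquad \|E\|_\FF\le\eps^4 .
\end{equation}
A \emph{solver} is given $b$ and the parameters, and it learns about the pair only by multiplying vectors by $A$, $A^*$, $Z$ and $Z^*$. It may choose these vectors adaptively and at random, and it may perform any measurable computation with the results. For each admissible pair and each $b$ it must return, with probability at least $2/3$, a vector $x$ such that
\begin{equation}\label{eq:goal}
 \|b-Ax\|\le\inf_{v\in\R^N}\big\{(1+\kappa)\|b-Av\|+\eps\|v\|\big\}.
\end{equation}
This is the type of residual bound studied in \cite{az}, with $1+\kappa$ as a bound for $\|I-AZ^*\|$. Let $q(s)$ be the least $q$ for which some solver never uses more than $q$ products with $A$ or $A^*$, nor more than $s$ products with $Z$ or $Z^*$.

\begin{theorem}[Trade-off between $A$ and $Z$]\label{thm:main}
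There is an absolute constant $c_0$ with the following property. Let $r\ge2$, $\kappa\ge2$, $0<\eps\le(r\kappa)^{-c_0}$ and $M\ge N\ge(2r\kappa T)^8$. Then, for every integer $s\ge0$,
\[
 \max\Big\{r-1,\ \frac{(r+1-s)_+\,\kappa T}{200}\Big\}\ \le\ q(s)\ \le\ 2r+1+13\,(r+1-s)_+\,\kappa T .
\]
The upper bound holds for all $M\ge N\ge r$. The lower bound holds even if the solver only has to succeed when $E=0$ and $b\in\range A$.
\end{theorem}

\begin{remark}
Some restrictions on $N$ and $\eps$ are unavoidable. Indeed, $N$ products reveal all of $A$, and $\mathcal O(1/\eps)$ iterations of LSQR \cite{lsqr} achieve \eqref{eq:goal} without any use of $Z$.
\end{remark}

In the proofs, $o(1)$ denotes a quantity that tends to zero as $c_0\to\infty$, uniformly in all other parameters. Thus $1/T=o(1)$, and any fixed power of $r\kappa T$ is $\eps^{-o(1)}$. We take $c_0$ large enough wherever this is needed. The letter $c$ denotes positive absolute constants.

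We will twice use the following bound for a Gaussian $p\times p'$ matrix $\Gamma$ with $p\le p'$:
\begin{equation}\label{eq:smin}
 \PP\{\sigma_p(\Gamma)\le\theta\}\le p^{3/2}\theta .
\end{equation}
It holds because $\sqrt p\,\sigma_p(\Gamma)$ is at least the smallest distance from a row to the span of the other rows, and each such distance dominates the modulus of a standard normal variable.

\subsection{Deflation by a partial sketch}

Algorithm~\ref{alg:budget} computes as much of the AZ sketch as the budget allows. If the sketch is incomplete, it serves as a deflation space in the sense of \cite{nicolaides}.

\begin{algorithm}[ht]
\caption{The AZ algorithm with a budget}\label{alg:budget}
{\bf Input:} an admissible pair $A,Z\in\R^{M\times N}$, $b\in\R^M$, a budget $s\ge0$\\
{\bf Output:} $x\in\R^N$ that satisfies \eqref{eq:goal} with probability at least $4/5$
\begin{algorithmic}[1]
\State $R\gets\min\{r,(s-1)_+\}$; generate a Gaussian $\Omega\in\R^{N\times R}$
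\State $X\gets(I-Z^*A)\Omega$, \ $Y\gets AX$, \ $P\gets YY^\dagger$
\If{$R=r$, or $R\ge1$ and $\sigma_R(Y)<\eps^{5/4}$}
 \State $x_0\gets Z^*b$
\Else
 \State $x_0\gets$ LSQR iterate number $\lceil3(r+1-R)\kappa T\rceil$ for $(I-P)Ax_0=(I-P)b$, started at $0$
\EndIf
\State $x\gets x_0+XY^\dagger(b-Ax_0)$
\end{algorithmic}
\end{algorithm}

For $R=0$ we read $P=0$ and $x=x_0$. The first branch is the algorithm of \cite{az} without oversampling. In both branches, multiplying the last line by $A$ gives
\begin{equation}\label{eq:residual}
 b-Ax=(I-P)(b-Ax_0).
\end{equation}
Part (b) of the next lemma says that each column of the sketch lowers the bound on the number of troublesome singular values by one.

\begin{lemma}[Deflation lemma]\label{lem:deflation}
Let $B=A-AZ^*A$. With probability at least $4/5$ the following hold.
\begin{enumerate}
\item[(a)] If the first branch is taken, then $\|(I-P)B\|\le\eps$.
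\item[(b)] If the second branch is taken, then $A'=(I-P)A$ has at most $r-R$ singular values in the interval $(\eps,1/(2\kappa)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $S=I-Z^*A$, so that $B=AS$ and $Y=B\Omega$. Split the SVD of $B$ after $R$ terms as $B=U_1\Sigma_1V_1^*+B_2$, and let $\Omega_1=V_1^*\Omega$. By Markov's inequality and \eqref{eq:smin}, with probability at least $1-4/100-1/10$ we have
\[
 \|J\Omega\|_\FF\le10\sqrt r\,\|J\|_\FF\quad\text{for }J=E,\ ES,\ LS,\ B_2,
 \qquad \|\Omega_1^{-1}\|\le10r^{3/2}.
\]
We work on this event. Note that $\|S\|\le1+\kappa$ and $\|L\|_\FF\le\sqrt r\,(2+\kappa)$.

Part (a) is the usual range finder argument \cite{hmt,az}. We have $\|B_2\|_\FF\le\sqrt{r-R}\,\sigma_R(B)+\eps^4$, and $U_1^*Y=\Sigma_1\Omega_1$ gives $\sigma_R(B)\le\sigma_R(Y)\|\Omega_1^{-1}\|$. In the first branch it follows that $\|B_2\|_\FF\le\eps^{5/4-o(1)}$. Since $U_1\Sigma_1=(Y-B_2\Omega)\Omega_1^{-1}$,
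\[
 \|(I-P)B\|\le\|B_2\|+\|B_2\Omega\|\,\|\Omega_1^{-1}\|\le\eps^{5/4-o(1)}\le\eps .
\]

For (b), let $\mathcal U$ be the span of the left singular vectors of $A'$ with singular values in $(\eps,1/(2\kappa)]$, and suppose that $\dim\mathcal U>r-R$. If $R=0$, all terms involving $\Omega$, $Y$ or $P$ below are absent. Otherwise $\sigma_R(L\Omega)\ge\sigma_R(Y)-\|E\Omega\|\ge\eps^{5/4}/2$. In either case the orthogonal complement of $\range(L\Omega)$ within $\range L$ has dimension at most $r-R$. Choose a unit vector $u\in\mathcal U$ orthogonal to this complement.

Since $u\in\range A'$, we have $u^*Y=0$ and $u^*A=u^*A'$. Hence $u^*L\Omega=-u^*E\Omega$, and the projection of $u$ onto $\range L$ has norm at most $2\eps^{-5/4}\|E\Omega\|\le\eps^{11/4-o(1)}$. Using $B=L+E$ we obtain
\[
 \|u^*B\|\le\eps^{11/4-o(1)},\qquad \|u^*BS\Omega\|\le\eps^{11/4-o(1)} .
\]
Now let $\tilde u=ZA^*u$. Then $\|\tilde u\|\le\kappa\|u^*A'\|\le1/2$ and $\tilde u^*A=u^*A-u^*B$. Multiplying the last identity by $S\Omega$ gives $\tilde u^*Y=-u^*BS\Omega$, and therefore $\|P\tilde u\|\le\eps^{3/2-o(1)}$. Finally,
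\[
 (u-\tilde u)^*A'=u^*B+\tilde u^*PA .
\]
The right-hand side has norm at most $\eps^{3/2-o(1)}$. The left-hand side has norm at least $\eps/2$, because the projection of $u-\tilde u$ onto $\mathcal U$ has norm at least $1/2$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
In the first branch, \eqref{eq:residual} gives
\[
 b-Ax=(I-P)(I-AZ^*)(b-Av)+(I-P)Bv
\]
for every $v$, and \eqref{eq:goal} follows from Lemma~\ref{lem:deflation}(a). This branch uses $R+1\le s$ products with $Z^*$ and $2R+1$ with $A$. It is always taken if $s\ge r+1$.

In the second branch we use the classical treatment of outliers \cite{al}. Put $b'=(I-P)b$. After $\ell$ iterations, the residual \eqref{eq:residual} has norm at most $\|p(A'A'^*)b'\|$ for every polynomial $p$ of degree at most $\ell$ with $p(0)=1$. Take
\[
 p(\lambda)=\psi(\lambda)\prod_j(1-\lambda/\sigma_j^2),
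\]
where the $\sigma_j$ are the singular values counted in Lemma~\ref{lem:deflation}(b). Here $\psi$ is the Chebyshev polynomial of degree $d=\lceil2(r+1-R)\kappa T\rceil$ for $[1/(4\kappa^2),1]$, scaled so that $\psi(0)=1$. The degree of $p$ is at most $3(r+1-R)\kappa T$.

We have $|\psi|\le1$ on $[0,1]$. On $[1/(4\kappa^2),1]$ we have $|\psi|\le2\ee^{-d/\kappa}$ and hence $|p|\le2\eps^2$. It follows that $|p(\sigma^2)|\le1$ and $\sigma|p(\sigma^2)|\le\eps$ for every singular value $\sigma$ of $A'$. Writing $b'=(I-P)(b-Av)+A'v$ yields \eqref{eq:goal}. This branch uses $R\le s$ products with $Z^*$ and at most $2R+2\ell+2$ with $A$ or $A^*$. Since it occurs only for $s\le r$, where $r+1-R\le2(r+1-s)$, the stated count follows.
\end{proof}

\section{Elimination in random matrices}\label{s:random}

For an integer $a\ge0$, let $\mathcal G(n,a)$ be the distribution on $\R^{n\times n}$ with density proportional to
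\[
 |\det G|^a\exp(-\tfrac12\|G\|_\FF^2).
\]
This is the real induced Ginibre ensemble \cite{induced}. It is invariant under transposition and under orthogonal transformations on either side. The matrix $GG^*$ is Wishart with $n+a$ degrees of freedom, and this property together with right invariance characterizes the distribution. In particular, $G$ has the singular values of a Gaussian $n\times(n+a)$ matrix. We need two standard estimates, valid for all $t>0$.

\begin{proposition}[{\cite[Thm.~II.13]{ds}}]\label{prop:sv}
With probability at least $1-2\ee^{-t^2/2}$, all singular values of a Gaussian $n\times(n+a)$ matrix lie within $\sqrt n+t$ of $\sqrt{n+a}$.
\end{proposition}

\begin{proposition}[{\cite[Lem.~1]{lm}}]\label{prop:chi}
$\PP\{|\chi^2_m-m|\ge2\sqrt{mt}+2t\}\le2\ee^{-t}$.
\end{proposition}

\subsection{Direct and inverse steps}

A product with $G$ or with $G^{-1}$ reveals a relation $Gv=\gamma u$ with unit vectors $u,v$ and $\gamma>0$. We speak of a \emph{direct step} if $v$ is prescribed and of an \emph{inverse step} if $u$ is prescribed. Complete the two vectors to orthogonal matrices $U=(u\ \,U_\perp)$ and $V=(v\ \,V_\perp)$ by a fixed measurable rule. Then
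\begin{equation}\label{eq:step}
 U^*GV=\begin{pmatrix}\gamma&h^*\\0&G'\end{pmatrix},\qquad
 G^{-1}=\gamma^{-1}vu^*+(V_\perp-\gamma^{-1}vh^*)\,G'^{-1}U_\perp^* .
\end{equation}
We let a step disclose $u$, $v$, $\gamma$ and $h$. After that, a product with $G$, $G^*$ or one of their inverses can be computed from one product of the same kind with $G'$. A \emph{transposed step} is a step applied to $G^*$.

\begin{lemma}[Elimination lemma]\label{lem:step}
Let $G\sim\mathcal G(n,a)$ with $n\ge2$. In either kind of step, the unit vector that is not prescribed, $\gamma$, $h$ and $G'$ are independent. That unit vector is uniformly distributed, $h$ is Gaussian, and
\begin{align*}
 \gamma^2&\sim\chi^2_{n+a}, & G'&\sim\mathcal G(n-1,a) &&\text{in a direct step},\\
 \gamma^2&\sim\chi^2_{a+1}, & G'&\sim\mathcal G(n-1,a+1) &&\text{in an inverse step}.
\end{align*}
\end{lemma}
\begin{proof}
Since $|\det G|^a=\gamma^a|\det G'|^a$, it suffices to treat $a=0$. The direct step is then the first step in the bidiagonalization of a Gaussian matrix \cite{silverstein}. The first column $\gamma u$ of $GV$ is independent of the others, and those remain Gaussian after multiplication by $U^*$. This argument also applies to rectangular Gaussian matrices.

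For the inverse step, put $g=G^*u$ and $J=U_\perp^*G$, which are independent and Gaussian. The vector $v$ spans $\ker J$, with its sign fixed by $\gamma=g^*v>0$. Given $J$, this sign is uniform and independent of $|g^*v|$ and of the component of $g$ orthogonal to $\ker J$. Hence, given $(J,v)$, the variables $\gamma^2\sim\chi^2_1$ and $h=V_\perp^*g$ are independent and $h$ is Gaussian.

The law of $(J,v)$ is invariant under $(J,v)\mapsto(JO^*,Ov)$ for orthogonal $O$. Therefore $v$ is uniform and independent of $JJ^*$, and given $v$ the matrix $G'=JV_\perp$ is right invariant. As $G'G'^*=JJ^*$ is Wishart with $n$ degrees of freedom, the conditional law of $G'$ is $\mathcal G(n-1,1)$.
\end{proof}

\subsection{Finding a null vector}

The exact threshold $r+1$ comes from the following lemma.

\begin{lemma}\label{lem:null}
Let $W\in\R^{r\times(r+1)}$ be Gaussian. Suppose that an adaptive randomized algorithm forms at most $r$ products with $W$ or $W^*$, and let $\mathcal Y$ be the span of the vectors that it multiplies by $W$. Then, for $0<\theta<1$,
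\[
 \PP\big\{\|Wy\|\le\theta^2\text{ for some unit }y\in\mathcal Y\big\}\le\frac{\log(r+1)+2}{2\log(1/\theta)}+r^{3/2}\theta .
\]
\end{lemma}
\begin{proof}
Answer the products by direct steps, transposed for products with $W^*$, and skip the step if the answer is already known. After $k$ steps the remaining block $W_k=U_k^*WV_k$ is, given the past, a Gaussian $p\times(p+1)$ matrix with $p=r-k$. Here $U_k$ and $V_k$ have orthonormal columns, and $V_k^*$ annihilates every vector multiplied by $W$ so far.

Let $z$ be a unit null vector of $W$. By \eqref{eq:step}, $z_k=V_k^*z$ is a null vector of $W_k$, so the line it spans is uniformly distributed given the past. A transposed step removes a direction in the row space of $W_k$ and leaves $\|z_k\|$ unchanged. An untransposed step removes a prescribed direction, so $\|z_{k+1}\|^2/\|z_k\|^2$ has the $\mathrm{Beta}(p/2,1/2)$ distribution. Its logarithm has mean $\EE\log\chi^2_p-\EE\log\chi^2_{p+1}$. Since $\dist(z,\mathcal Y)$ is at least the final $\|z_k\|$, summing over $p=1,\dots,r$ gives
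\[
 \EE\log\frac1{\dist(z,\mathcal Y)^2}\le\EE\log\chi^2_{r+1}-\EE\log\chi^2_1\le\log(r+1)+2 .
\]
Every unit $y\in\mathcal Y$ satisfies $\|Wy\|\ge\sigma_r(W)\dist(z,\mathcal Y)$. The claim follows from Markov's inequality and \eqref{eq:smin}.
\end{proof}

We will use $\theta=\eps^{1/4}$, for which the bound in the lemma is $o(1)$.

\section{Bordered systems and the lower bound}\label{s:lower}

\subsection{Choosing $A$ and $Z$}

Set
\[
 n=\lceil r\kappa T\rceil^8,\quad a=\lceil20n/\kappa\rceil,\quad \beta=\sqrt{n+a}+\sqrt n+2n^{1/4},\quad \eta=\eps^{1/4},\quad \tau=\eps^{1/16}.
\]
Let $G\sim\mathcal G(n,a)$ and $H=G^{-1}$, and let $W\in\R^{r\times(r+1)}$ be an independent Gaussian matrix. Let $C$ and $D$ consist of the first $r+1$ and the first $r$ columns of the $n\times n$ identity. We define square matrices $A,Z$ of order $n+r$ and a vector $b$ by
\begin{equation}\label{eq:instance}
 \begin{pmatrix}A&b\end{pmatrix}=\frac1\beta\begin{pmatrix}G&C\\D^*&K\end{pmatrix},\qquad
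 K=D^*HC+\eta W,\qquad
 Z^*=\beta\begin{pmatrix}H&0\\0&0\end{pmatrix}.
\end{equation}
Padding with zeros gives the size $M\times N$ and affects nothing below. The matrix $A-AZ^*A$ vanishes outside its trailing $r\times r$ block, so its rank is at most $r$.

Since $\kappa\ge2$, we have
\[
 \frac{\sqrt{n+a}+\sqrt n}{\sqrt{n+a}-\sqrt n}\le\frac{(1+\sqrt{11})^2}{20}\,\kappa<0.94\,\kappa .
\]
Moreover $\kappa n^{1/4}=o(\sqrt n)$. By Propositions~\ref{prop:sv} and~\ref{prop:chi}, the event
\[
 \mathcal E=\big\{\|G\|\le\beta-n^{1/4},\ \ \|H\|\le\kappa/\beta,\ \ \|W\|_\FF\le n^{1/4}\big\}
\]
therefore fails with probability at most $\ee^{-c\sqrt n}$. On $\mathcal E$ we have $\|H\|\le1$ and $\|K\|\le2$, and the pair is admissible with $E=0$.

The system is almost surely consistent. If $z$ is the null vector of $W$ with last entry $-1$, then a solution $x_\star$ is given by $(x_\star;-1)=(-HCz;z)$. The line spanned by $z$ is uniform, so $\|x_\star\|\le n$ with probability $1-o(1)$. In that case \eqref{eq:goal} requires
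\begin{equation}\label{eq:success}
 \|b-Ax\|\le n\eps .
\end{equation}

\subsection{Answering the products}

Fix a solver with budgets
\begin{equation}\label{eq:budget}
 s\le r,\qquad q\le(r+1-s)\kappa T/200 ,
\end{equation}
and fix its random choices. We may assume that it respects the budgets on all inputs. We give it $K$ for free, so that each of its products amounts to one product with $G$, $G^*$, $H$ or $H^*$. We also let it multiply its output by $A$ at the end.

The products are answered by steps. After $k$ steps, let $\mathcal T_k$ be the record of $K$ and of everything the steps have disclosed. Let $G_k=U_k^*GV_k$ be the remaining block, of order $n_k=n-k$, and put $H_k=G_k^{-1}$. We maintain matrices $C_k$, $D_k$ and $F_k$, determined by $\mathcal T_k$, such that
\begin{equation}\label{eq:invariant}
 D^*HC=F_k+D_k^*H_kC_k,\qquad V_k^*HC=H_kC_k .
\end{equation}
They start from $C$, $D$ and $0$. An untransposed step on $G_k$ updates them by
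\begin{equation}\label{eq:update}
 C_{k+1}=U_\perp^*C_k,\qquad D_{k+1}=(V_\perp^*-\gamma^{-1}hv^*)D_k,\qquad F_{k+1}=F_k+\gamma^{-1}D_k^*vu^*C_k .
\end{equation}
A transposed step uses the same formulas with $(G_k,C_k,D_k,F_k)$ replaced by $(G_k^*,D_k,C_k,F_k^*)$. In both cases \eqref{eq:invariant} follows from \eqref{eq:step}. The kernels of $C_k$ and $D_k$ can only grow.

An inverse step with $u\in\range C_k$ is called a \emph{deflation} of $C_k$. It enlarges $\ker C_k$ by the vector $C_k^\dagger u$. A deflation of $D_k$ is the transposed counterpart. The steps are chosen by three rules.
\begin{enumerate}
\item A product $Gf$ reduces to $G_kV_k^*f$. Unless $V_k^*f=0$, we answer it by a direct step with $v$ parallel to $V_k^*f$. Products with $G^*$ are treated by transposition.
\item A product with $H$ reduces to $H_kf$ for a known $f$. If the projection of $f$ onto $\range C_k$ is nonzero, we first deflate $C_k$ with $u$ parallel to that projection. The vector that remains to be multiplied is then orthogonal to the range of the current $C_k$. If it is nonzero, we take an inverse step in its direction. Products with $H^*$ are treated by transposition.
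\item After each product, as long as $C_k$ or $D_k$ has a singular value in $(0,\tau)$, we deflate it with the corresponding left singular vector. These deflations are called \emph{forced}.
\end{enumerate}
Each deflation lowers a rank, so there are at most $2r+1$ of them. The run has at most $(q+1)+s+(2r+1)\le r\kappa T$ steps.

\subsection{Counting deflations}

A product with $Z$ or $Z^*$ buys at most one deflation under rule 2. We now show that forced deflations cost of the order of $\kappa T$ products with $A$ each.

\begin{lemma}\label{lem:count}
Outside an event of probability at most $\ee^{-c\sqrt n}$, the following hold.
\begin{enumerate}
\item[(a)] The kernels of $C_k$ and $D_k$ change only at their own deflations.
\item[(b)] The nonzero singular values of $C_k$ and $D_k$ are always at least $\tau/4$.
\item[(c)] There are at most $r$ deflations.
\end{enumerate}
\end{lemma}
\begin{proof}
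Put $\zeta=n^{-1/4}$. We call an untransposed step \emph{regular} in the following cases, and we use the same definition after transposition.
\begin{itemize}
\item A direct step is regular if the projection of $u$ onto $\range C_k$ and that of $h/\sqrt n$ onto $\range(V_\perp^*D_k)$ have norm at most $\zeta$, and $\|h\|^2/n$ and $\gamma^2/(n+a)$ lie in $[1-\zeta,1+\zeta]$.
\item An inverse step is regular if the projection of $v$ onto $\range D_k$ has norm at most $\zeta$, and $\|h\|^2\le2n$ and $\gamma^2\ge a/2$.
\end{itemize}

The run is a function of $(G,K)$. Suppose for a moment that $K$ is drawn independently of $G$, with entries uniform on $[-2,2]$. By Lemma~\ref{lem:step}, the law of $G_k$ given $\mathcal T_k$ is then $\mathcal G(n_k,a_k)$, where $a\le a_k\le a+k$. Since $k\le n^{1/8}$ and $r\le n^{1/8}$, Lemma~\ref{lem:step} and Proposition~\ref{prop:chi} show that each step is irregular with probability at most $\ee^{-c\sqrt n}$.

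On $\mathcal E$, the true law of $(G,K)$ has density at most $(2/\eta)^{r(r+1)}=\ee^{o(\sqrt n)}$ with respect to this product law. Thus, under the true law as well, all steps are regular outside an event of probability at most $\ee^{-c\sqrt n}$. The rest of the proof is deterministic.

For positive semidefinite matrices, write $J\approx J'$ if $(1-\delta)J'\preceq J\preceq(1+\delta)J'$, where $\delta$ is a suitable constant multiple of $\sqrt\kappa\,\zeta$. By \eqref{eq:update}, for $f=D_ky$,
\[
 \|D_{k+1}y\|^2=\|f\|^2-(v^*f)^2-\frac2\gamma(v^*f)\,h^*V_\perp^*f+\frac{\|h\|^2}{\gamma^2}(v^*f)^2 .
\]
Using $n/(n+a)\ge1/12$, we find that regular untransposed steps satisfy
\begin{align*}
 C_{k+1}^*C_{k+1}&\approx C_k^*C_k, & D_{k+1}^*D_{k+1}&\approx D_k^*\Big(I-\frac a{n+a}vv^*\Big)D_k &&\text{(direct)},\\
 C_{k+1}^*C_{k+1}&=C_k^*(I-uu^*)C_k, & D_{k+1}^*D_{k+1}&\approx D_k^*D_k &&\text{(inverse)}.
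\end{align*}
In an inverse step that is not a deflation we have $u^*C_k=0$. This proves (a).

Since $r\kappa T\delta=o(1/r)$, the factors $1\pm\delta$ accumulate to $1\pm o(1/r)$ over the whole run. Apart from these factors, no step increases $\|C_k\|$ or $\|D_k\|$. Again apart from them, a direct step divides the smallest nonzero singular value by at most $\sqrt{12}$, and by interlacing a deflation does not decrease it. Each product starts with all nonzero singular values at least $\tau$ and involves at most one direct step. This proves (b), and it shows that $\|C_k\|,\|D_k\|\le1+o(1/r)$.

Let $\Phi_k$ be the product of all nonzero singular values of $C_k$ and $D_k$, so that $\Phi_0=1$ and $\Phi_k\le1+o(1)$. The factors $1\pm\delta$ affect $\Phi_k$ by $1\pm o(1)$ in total. Apart from them, a direct step multiplies $\Phi_k$ by at least
\[
 \sqrt{n/(n+a)}\ge\ee^{-11/\kappa},
\]
and an inverse step changes $\Phi_k$ only if it is a deflation. A deflation of $C_k$ multiplies $\Phi_k$ by $\|C_k^\dagger u\|$. This is because compressing a positive definite matrix $J$ to the complement of a unit vector $u$ multiplies its determinant by $u^*J^{-1}u$. The factor $\|C_k^\dagger u\|$ is always at least $1-o(1/r)$, and it exceeds $1/\tau$ if the deflation is forced. The same holds for $D_k$.

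If there are $m$ forced deflations, we conclude that $\tau^{-m}\ee^{-11(q+1)/\kappa}\le1+o(1)$. By \eqref{eq:budget},
\[
 m\le\frac{176\,(q+1)}{\kappa T}+o(1)\le0.88\,(r+1-s)+o(1)<r+1-s .
\]
There are at most $s$ other deflations, which proves (c).
\end{proof}

\subsection{Hiding the Schur complement}

By \eqref{eq:instance} and \eqref{eq:invariant},
\begin{equation}\label{eq:W}
 \eta W=K-F_k-D_k^*H_kC_k .
\end{equation}
The map $\Pi_kJ=D_k^\dagger D_k\,J\,C_k^\dagger C_k$ is an orthogonal projection on $\R^{r\times(r+1)}$, and it fixes the last term of \eqref{eq:W}. Hence $W-\Pi_kW$ is determined by $\mathcal T_k$. The record says almost nothing about the rest of $W$, because the uncertainty in that last term is much larger than $\eta$.

\begin{lemma}\label{lem:hide}
Let $k$ be a stopping time of the run, and let $\Gamma$ be an independent Gaussian matrix of the size of $W$. The total variation distance between $(\mathcal T_k,\Pi_kW)$ and $(\mathcal T_k,\Pi_k\Gamma)$ is $o(1/r)$.
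\end{lemma}
\begin{proof}
If $K$ were a fixed matrix, then by Lemma~\ref{lem:step} the density of $H_k$ given $\mathcal T_k$ would be proportional to
\[
 \rho(J)=|\det J|^{-a_k-2n_k}\exp\big(-\tfrac12\|J^{-1}\|_\FF^2\big),
\]
where $|\det J|^{-2n_k}$ is the Jacobian of inversion. By Bayes' rule, the true conditional density is proportional to $\rho(H_k)\exp(-\frac12\|W\|_\FF^2)$, with $W$ given by \eqref{eq:W}.

Fix a record for which the nonzero singular values of $C_k$ and $D_k$ are at least $\tau/4$. Put $\hat W=\Pi_kW$, $\hat\Gamma=\Pi_k\Gamma$ and $\Lambda J=(D_k^\dagger)^*JC_k^\dagger$. Then $D_k^*(\Lambda J)C_k=\Pi_kJ$ and $\|\Lambda J\|_\FF\le16\tau^{-2}\|J\|_\FF$. Define
\[
 H^\circ=H_k+\eta\Lambda\hat W .
\]
By \eqref{eq:W}, $H^\circ$ lies in the fixed affine space $\{J:D_k^*JC_k=\Pi_k(K-F_k)\}$. The map $H_k\mapsto(H^\circ,\hat W)$ is an affine bijection onto the product of this space with $\range\Pi_k$. Thus $(H^\circ,\hat W,\hat\Gamma)$ has conditional density proportional to
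\[
 \rho(H^\circ-\eta\Lambda\hat W)\exp\big(-\tfrac12\|\hat W\|_\FF^2-\tfrac12\|\hat\Gamma\|_\FF^2\big).
\]
Exchanging $\hat W$ and $\hat\Gamma$ multiplies this density by
\[
 \omega=\rho(H_k+\Delta)/\rho(H_k),\qquad \Delta=\eta\Lambda(\hat W-\hat\Gamma).
\]
The total variation distance between the triple and the exchanged triple is the conditional mean of $(1-\omega)_+$. It bounds the distance between the conditional laws of $\hat W$ and $\hat\Gamma$.

Suppose that $\mathcal E$ holds and $\|\Gamma\|_\FF\le n^{1/4}$. Then $\|\Delta\|_\FF\le32n^{1/4}\eta\tau^{-2}=\eps^{1/8-o(1)}$ and $\|H_k^{-1}\|\le\|G\|\le\beta$. All matrices on the segment from $H_k$ to $H_k+\Delta$ therefore have inverses of norm at most $2\beta$. On that segment the gradient of $\log\rho$ is bounded by a fixed power of $n$, so $|\log\omega|\le\eps^{1/8-o(1)}$. Averaging over the record and using Lemma~\ref{lem:count}(b), we obtain a distance of at most $\eps^{1/8-o(1)}+\ee^{-c\sqrt n}=o(1/r)$.
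\end{proof}

As a result, the deflations behave like ordinary products with a Gaussian matrix.

\begin{lemma}\label{lem:kernel}
With probability $1-o(1)$, at the end of the run every unit vector $y\in\ker C_k$ satisfies $\|Wy\|>\eps^{1/2}$.
\end{lemma}
\begin{proof}
For $j=1,\dots,r$, let $k_j$ be the time just before the $j$th deflation, or the final time if there is no such deflation. This is a stopping time. With a deflation of $C_k$ we associate the vector $y_j=C_k^\dagger u$ and the product $Wy_j$. With a deflation of $D_k$ we associate $y_j=D_k^\dagger u$ and $W^*y_j$. If there is no $j$th deflation we set $y_j=0$. We regard the type of product as part of $y_j$, and let $I_j$ list the first $j$ vectors and their products.

The pair $(I_{j-1},y_j)$ is determined by $\mathcal T_{k_j}$. When Lemma~\ref{lem:count}(a) holds, $\range\Pi_{k_j}$ consists exactly of the matrices whose products with $y_1,\dots,y_{j-1}$ vanish. By Lemma~\ref{lem:hide}, the law of $W$ given $(I_{j-1},y_j)$ is therefore on average within $o(1/r)$ of the Gaussian law conditioned on the linear equations in $I_{j-1}$.

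Now let $W'$ be a fresh Gaussian matrix. Consider the randomized algorithm that accesses $W'$ only by products, and that draws its $j$th vector $y_j'$ from the conditional law of $y_j$ given $I_{j-1}$, evaluated at its own list $I'_{j-1}$. For this algorithm, the law of $W'$ given $(I'_{j-1},y'_j)$ is exactly the conditioned Gaussian law. Each round thus adds $o(1/r)$ to the total variation distance between $(I_j,W)$ and $(I_j',W')$, and the distance is $o(1)$ at $j=r$.

Lemma~\ref{lem:null} with $\theta=\eps^{1/4}$ applies to $(I_r',W')$, and hence up to $o(1)$ to $(I_r,W)$. By Lemma~\ref{lem:count}(a) and (c), the final kernel of $C_k$ is the span of those $y_1,\dots,y_r$ that are multiplied by $W$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Consider a solver that satisfies \eqref{eq:budget}, and suppose that $\mathcal E$ and \eqref{eq:success} hold. Split its output as $x=(x_1;x_2)$ with $x_1\in\R^n$, and put $y=(x_2;-1)$. The two residual blocks
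\[
 f_1=Gx_1+Cy,\qquad f_2=D^*x_1+Ky
\]
have norm at most $\beta n\eps=\eps^{1-o(1)}$. Since $\eta Wy=f_2-D^*Hf_1$, we get $\|Wy\|\le\eps^{3/4-o(1)}$.

Let $k$ be the final time. The last product was $Gx_1$, so $V_k^*x_1=0$, and \eqref{eq:invariant} gives
\[
 C_ky=G_kV_k^*HCy=G_kV_k^*Hf_1 .
\]
Hence $\|C_ky\|\le\kappa\|f_1\|$. By rule 3, $y$ lies within $\kappa\|f_1\|/\tau\le\eps^{15/16-o(1)}$ of $\ker C_k$. As $\|y\|\ge1$ and $\|W\|\le n^{1/4}$, the kernel contains a unit vector $y'$ with $\|Wy'\|\le\eps^{1/2}$. By Lemma~\ref{lem:kernel} this has probability $o(1)$.

The estimates are uniform in the random choices of the solver. So the solver achieves \eqref{eq:goal} with probability $o(1)$ on a random input that is admissible and consistent with probability $1-o(1)$. This contradicts the definition of a solver, and proves $q(s)>(r+1-s)\kappa T/200$ for $s\le r$.

It remains to show that $q(s)\ge r-1$ for every $s$. Take $(A\ \,b)=n^{-1/4}W$ and $Z=0$, padded with zeros. With probability $1-o(1)$ this pair is admissible and the system has a solution of norm at most $n$. A solver with $q\le r-2$ can be simulated with $r$ products with $W$ or $W^*$, including one to obtain $b$ and a final one with $y=(x;-1)$. Success implies $\|Wy\|\le n^{5/4}\eps\le\eps^{1/2}\|y\|$, which has probability $o(1)$ by Lemma~\ref{lem:null}.
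\end{proof}

\subsection{Total computational cost}

The theorem also determines when it pays to use $Z$ at all.

\begin{corollary}\label{cor:cost}
Under the assumptions of Theorem~\ref{thm:main}, charge one unit for a product with $A$ or $A^*$ and $\mu>0$ units for a product with $Z$ or $Z^*$. The least worst-case cost of a solver is within absolute constant factors of
\[
 r\min\{1+\mu,\ \kappa\log(1/\eps)\}.
\]
\end{corollary}
\begin{proof}
Algorithm~\ref{alg:budget} attains this with $s=r+1$ or with $s=0$. Conversely, every solver has worst-case cost at least $r-1$. If that cost is below $\mu r/2$, then the solver never uses more than $r/2$ products with $Z$ or $Z^*$, and so its worst-case cost is at least $r\kappa T/400$.
\end{proof}

\section{Concluding remarks}\label{s:conclusion}

Under the assumptions of Theorem~\ref{thm:main}, a system with an incomplete generalized inverse requires $r+1$ solves with its well-conditioned part. Each solve can be obtained from one product with $Z^*$ or from about $\kappa\log(1/\eps)$ products with $A$, and no sharing of work improves on this by more than a constant factor. When only products are counted, the better of the AZ algorithm and plain LSQR is optimal up to a constant. The lower bound holds even for bordered systems whose border is known and whose leading block can be inverted exactly by $Z^*$.

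These are worst-case statements in exact arithmetic. They give no lower bound for a particular frame, where a solver may exploit further structure, and we have not analyzed Algorithm~\ref{alg:budget} in floating point arithmetic. The constants and the exponent in the condition on $N$ are not optimized. The tolerance $\eps^4$ in \eqref{eq:class} is needed only for the upper bound. We do not know whether the same trade-off can be attained for every $s$ when the rank is measured at a tolerance proportional to $\eps$.

\end{document}
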